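# Tight Relative Loss Bounds for the Last-Step Min-Max Rule in Generalized Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The last-step min-max rule predicts in every trial as if no further trial were to follow. In linear regression its relative loss is logarithmic in the number of trials $T$. Forster calculated the rule for generalized linear regression with the matching loss and asked what relative loss bounds hold there. We answer this question. In every fixed dimension $n\ge2$, and for every transfer function $\varphi$ whose derivative is positive, continuous, even and unimodal, the worst-case relative loss is $\sqrt T/(\varphi(\sqrt T)-\varphi(0))$ up to powers of $\ln T$. For bounded transfer functions it is $\sqrt T$ up to such powers, whatever their shape. The bounds hold for every rule that guesses the next outcome and makes the clipped prediction of the resulting best expert. It matters that the extreme outcomes lie in the range of $\varphi$. In logistic regression with binary outcomes, where the rule is sequential normalized maximum likelihood, we prove a lower bound whose exponent tends to one as the dimension grows.

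## 1 Introduction

In *generalized linear regression*, an on-line algorithm called *Learner* competes with the *experts* $x\mapsto\varphi(w\cdot x)$, $w\in\mathbb R^n$. We assume that the *transfer function* $\varphi:\mathbb R\to\mathbb R$ has a positive, continuous derivative. Two numbers $Y^-<\varphi(0)<Y^+$ in the range of $\varphi$ are given, and the following game is played:

FOR $t=1,2,\dots,T$
  Nature presents $x_t\in\mathbb R^n$ with Euclidean norm $\|x_t\|\le1$
  Learner predicts $\hat y_t\in[Y^-,Y^+]$
  Nature reveals $y_t\in[Y^-,Y^+]$
END FOR

Predictions are charged the *matching loss* [10]. In trial $t$, the prediction $\varphi(z)$ costs

$$\ell_t(z):=\int_{\varphi^{-1}(y_t)}^{z}(\varphi(\tau)-y_t)\,d\tau\ \ge 0 .$$

Fix $a>0$. The best expert after $t$ trials is the minimizer $w_t$ of

$$f_t(w):=\frac a2\|w\|^2+\sum_{s=1}^t\ell_s(w\cdot x_s).$$

With $\hat z_t:=\varphi^{-1}(\hat y_t)$, the *relative loss* is

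$$R_T:=\sum_{t=1}^T\ell_t(\hat z_t)-f_T(w_T).$$

For a given strategy of Learner, $R_T^*$ is the supremum of $R_T$ over all moves of Nature.

Let $w_t(y)$ be the value that $w_t$ would take for $y_t=y$, and let clip be the projection onto $[Y^-,Y^+]$. Forster ([5], Theorem 4) proved that the min-max prediction for a last trial $t$ is

$$\hat y_t=\mathrm{clip}\,\varphi\Big(\frac1{Y^+-Y^-}\int_{Y^-}^{Y^+}w_t(y)\cdot x_t\,dy\Big).\tag1$$

For $\varphi=\mathrm{id}$ this is essentially the algorithm of Vovk [18] and of Azoury and Warmuth [1], and $R_T^*=O(\ln T)$. Forster's paper closes by asking for the corresponding bound for general $\varphi$.

Much of the later work supports the principle behind (1). Takimoto and Warmuth [17] proved logarithmic bounds for it in one-dimensional density estimation. A closely related strategy, sequential normalized maximum likelihood [15], is asymptotically optimal for exponential families under regularity conditions [11]. Moroshko and Crammer [13] refined the rule for square loss. For logistic regression with independent, identically distributed data, Mourtada and Gaïffas [14] obtained fast rates for a variant of it. The known logarithmic bounds for on-line logistic regression use other methods, such as mixtures [3, 6, 9] and quadratic surrogate losses [8]. The lower bound of Hazan, Koren and Levy [7] concerns learners that choose an expert before seeing $x_t$, so it does not apply to (1). For (1) with a sigmoid $\varphi$ and fixed $a$, we know of no earlier bound below $O(T)$.

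We treat a class of strategies that contains (1). A *leader rule* chooses in each trial a guess $y\in[Y^-,Y^+]$, by any method, and predicts $\mathrm{clip}\,\varphi(w_t(y)\cdot x_t)$. Rule (1) has this form by the mean value theorem. Put

$$\psi(\rho):=\min_{|z|\le\rho}\varphi'(z),\qquad \Psi(\rho):=\int_0^\rho\psi(z)\,dz,\qquad G(\rho):=\min\{\varphi(\rho)-\varphi(0),\ \varphi(0)-\varphi(-\rho)\}.$$

Theorems 1 and 2 show that for every leader rule and every fixed $n\ge2$,

$$c\,\frac{\sqrt T}{G(\sqrt T)}-C\ \le\ R_T^*\ \le\ (\ln T)^{\beta}\,\frac{\sqrt T}{\Psi(\sqrt T)},\tag2$$

where $\beta$ depends only on $n$. If $\varphi'$ is even and nonincreasing on $[0,\infty)$, then $G=\Psi$. If $\varphi$ is bounded on at least one side, then $G(\sqrt T)$ and $\Psi(\sqrt T)$ both lie between positive constants. Up to powers of $\ln T$, we obtain the following rates.

| Transfer function | $R_T^*$ |
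|---|---|
| logistic, probit, tanh, arctan, softplus, exp | $\sqrt T$ |
| $\varphi'(z)=(1+z^2)^{-\gamma/2}$, $0<\gamma\le1$ | $T^{\gamma/2}$ |

We also show that if $\varphi'$ has limits at $\pm\infty$, then $R_T^*=O(\ln T)$ exactly when both limits are positive.

The large losses are caused by the rule and not by the game. On $\varphi^{-1}([Y^-,Y^+])$ the losses $\ell_t$ are Lipschitz and strongly convex, hence exp-concave. Exponential weighting of the clipped experts in a $1/T$-net of a ball of radius $O(\sqrt T)$ therefore has relative loss $O(\ln T)$ for every $\varphi$ (see [2], Sect. 3.3).

The upper bound in (2) is the main result. For a sigmoid, a trial supplies substantial curvature to $f_t$ only while its *activation* $w_t\cdot x_s$ stays bounded. Nature can remove this curvature by moving $w_t$, so the usual determinant argument fails. Nature may also try to repeat the removal on many nested time scales. We show by a rank argument that it can gain from this on at most $n$ of them.

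Sect. 2 bounds the loss in single trials. Sects. 3 and 4 prove the two sides of (2). In Sect. 5 we turn to binary outcomes.

## 2 The Relative Loss in Single Trials

We write $\Lambda:=\ln T$, $z^\pm:=\varphi^{-1}(Y^\pm)$ and $r^+:=\max(r,0)$. The letters $c,C$ denote positive constants that depend only on $\varphi,Y^\pm,a,n$ and may change from line to line. We always assume that $T$ exceeds such a constant. In Sects. 2–4, Learner uses an arbitrary leader rule.

Since $\nabla f_t(w_t)=0$,

$$D_t(w):=f_t(w)-f_t(w_t)=\frac a2\|w-w_t\|^2+\sum_{s\le t}\int_{w_t\cdot x_s}^{w\cdot x_s}\big(\varphi(z)-\varphi(w_t\cdot x_s)\big)dz.\tag3$$

Let

$$\delta_t:=f_t(w_t)-f_{t-1}(w_{t-1})=\min_w\big(D_{t-1}(w)+\ell_t(w\cdot x_t)\big),\qquad r_t:=\ell_t(\hat z_t)-\delta_t.\tag4$$

Then $R_T=\sum_tr_t$, $r_t\le\ell_t(\hat z_t)\le C$, and

$$\ell_t(w_t\cdot x_t)\le\delta_t\le\ell_t(w_{t-1}\cdot x_t).\tag5$$

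Comparison with $w=0$ gives

$$\|w_t(y)\|\le C\sqrt T\qquad(t\le T,\ y\in[Y^-,Y^+]).\tag6$$

For $d:=w_t(y)-w_{t-1}$, multiplying the optimality condition of $w_t(y)$ by $d$ gives

$$a\|d\|^2\le d^\top\bar Hd=\big(y-\varphi(w_t(y)\cdot x_t)\big)\,x_t\cdot d,\tag7$$

where $\bar H$ is the mean Hessian of $f_{t-1}$ on the segment from $w_{t-1}$ to $w_t(y)$.

The first lemma is the standard determinant argument [1, 5, 18]. Its second part is the counting argument familiar from the eluder dimension [16].

**Lemma 1.** *Let $\xi_1,\dots,\xi_k\in\mathbb R^n$ have norm at most 1, where $k\le T$.*

*(a) If $\varepsilon\ge1/T$ and $A_i:=\varepsilon I+\sum_{j\le i}\xi_j\xi_j^\top$, then $\sum_i\min(1,\xi_i^\top A_{i-1}^{-1}\xi_i)\le C\Lambda$.*

*(b) Let $H\ge1$. If for each $i$ there is a $d_i$ with $|\xi_i\cdot d_i|\ge1$ and $\|d_i\|^2/T+\sum_{j<i}(\xi_j\cdot d_i)^2\le H$, then $k\le CH\Lambda$.*

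*Proof.* We have $\det A_i=(1+\xi_i^\top A_{i-1}^{-1}\xi_i)\det A_{i-1}$ and $\det A_k\le(1+T^2)^n\det A_0$. Together with $\min(1,s)\le2\ln(1+s)$ this gives (a). For (b) take $\varepsilon=1/T$. The Cauchy–Schwarz inequality gives $\xi_i^\top A_{i-1}^{-1}\xi_i\ge1/H$, and (a) applies. □

By (3) and (4), $\delta_t\ge\min_z\big(\frac a2(z-w_{t-1}\cdot x_t)^2+\ell_t(z)\big)$. This tends to infinity with $|w_{t-1}\cdot x_t|$, uniformly in $y_t$. So there is a constant $\rho_0\ge\max|z^\pm|$ such that $|w_{t-1}\cdot x_t|>\rho_0$ implies $r_t\le-\delta_t/2$. We call the trials with $|w_{t-1}\cdot x_t|>\rho_0$ *far* and the others *near*. Thus

$$R_T\le\sum_{t\text{ near}}r_t^+-\frac F2,\qquad\text{where }F:=\sum_{t\text{ far}}\delta_t.\tag8$$

**Lemma 2.** *Let $S$ be a set of near trials such that $|w_{u-1}\cdot x_v|\le\rho$ for all $v<u$ in $S$. Then*

$$\sum_{u\in S}r_u^+\le\frac{C\Lambda}{\psi(\rho+C)}.$$

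*Proof.* Let $u\in S$, $y\in[Y^-,Y^+]$ and $d=w_u(y)-w_{u-1}$. By (7), $w_u(y)\cdot x_u$ lies between $w_{u-1}\cdot x_u$ and $\varphi^{-1}(y)$, hence in $[-\rho_0,\rho_0]$. Now (7) gives $\|d\|\le C$. With $\kappa:=\psi(\rho+C)$, it follows that

$$\bar H\succeq Q_u:=aI+\kappa\sum_{v\in S,\,v<u}x_vx_v^\top.$$

So $d^\top Q_ud\le C|x_u\cdot d|$, and the Cauchy–Schwarz inequality yields $|x_u\cdot d|\le Cx_u^\top Q_u^{-1}x_u$. We apply this to Learner's guess and to $y_u$. Clipping does not increase the loss, so (5) gives $r_u\le Cx_u^\top Q_u^{-1}x_u$. Finally use Lemma 1(a) with $\varepsilon=a/\kappa$, noting that $\kappa x_u^\top Q_u^{-1}x_u\le\varphi'(0)/a$. □

If $\inf\varphi'>0$, we can take for $S$ all near trials and obtain $R_T^*=O(\ln T)$.

## 3 A Lower Bound

Nature will alternate between two kinds of trials. Many very short instances move the best expert to a new place without adding much curvature. One long instance then profits from the low curvature there. Let $G^+(\rho):=\varphi(\rho)-\varphi(0)$.

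**Lemma 3.** *Let $n\ge2$. There is a constant $c_0\in(0,1]$ with the following property. If $K\in\mathbb N$, $\Delta\ge1$, $\rho:=3K\Delta$ and $\rho+KG^+(\rho)\le c_0\sqrt T$, then Nature can enforce $w_T=0$ and*

$$R_T\ge c\sum_{k=1}^K\frac1{H_k}-C,\qquad\text{where }H_k:=1+\frac{G^+(3k\Delta)}\Delta.$$

*Proof.* We use only two coordinates. Enlarge the ball in (6) to have radius at least $3\sqrt T$. Choose a constant $\eta>0$ such that $w\cdot x\in[z^-/2,z^+/2]$ for all $w$ in this ball and all $\|x\|\le\eta/\sqrt T$. A *push* is a trial with such an instance and outcome $Y^+$.

On the ball, the penalty and up to $T$ pushes together have Hessian at most $CI$. In a push no clipping occurs, and (7) gives $|\hat z_t-w_{t-1}\cdot x_t|\le C/T$. By (5), all pushes together contribute at least $-C$ to $R_T$.

Pushes can move the best expert to any point $p$ of the ball. If $g:=\nabla f_t(p)\neq0$, let $M:=\lceil C\sqrt T\|g\|\rceil$ with $C$ large. By continuity there is an $s\in[0,\eta/\sqrt T]$ with

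$$Ms\big(Y^+-\varphi(s\,p\cdot g/\|g\|)\big)=\|g\|.$$

After $M$ pushes with instance $sg/\|g\|$, the gradient at $p$ is zero.

For $k=1,\dots,K$, Nature moves the best expert to $p_k:=(v_k,\rho)$ and then presents the *probe* $\xi_k:=\frac12(1,-v_k/\rho)$. Here $v_k\in[(3k-2)\Delta,(3k-1)\Delta]$ is chosen below. Note that $\xi_j\cdot(v,\rho)=(v-v_j)/2$. At the end Nature moves the best expert to $0$ and fills the remaining trials with zero instances.

*The number of trials.* As long as at most $T$ trials have been used, the gradient to be cancelled at $p_{k+1}$ has norm at most

$$C+C(v_{k+1}-v_k)+\sum_{j\le k}\Big(\varphi\big(\tfrac{v_{k+1}-v_j}2\big)-\varphi\big(\tfrac{v_k-v_j}2\big)\Big).$$

The sum over $k$ telescopes and is at most $C(\rho+KG^+(\rho))$. The same bound holds for the first move and the last move. So the running number of trials never exceeds $2K+1+C\sqrt T(\rho+KG^+(\rho))$, which is at most $T$ for small $c_0$.

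*The choice of $v_k$.* Let $\theta_k:=\theta/H_k$ with a small constant $\theta\le1$, and let $\Xi(v):=\sum_{j<k}\varphi((v-v_j)/2)$. The intervals $[(3k-3)\Delta-v_j,\,3k\Delta-v_j]$, $j<k$, lie in $[0,3k\Delta]$ and cover no point more than twice. Hence $\Xi$ increases by at most $2G^+(3k\Delta)$ on $[(3k-3)\Delta,3k\Delta]$. Averaging over the middle third of this interval, we find a $v_k$ with

$$\Xi(v_k+\theta_k)-\Xi(v_k-\theta_k)\le4\theta_kG^+(3k\Delta)/\Delta.$$

*The gain from a probe.* Let the $k$-th probe be trial $t$. The first partial derivative of $f_{t-1}$ vanishes at $p_k$, and it varies by at most $C\theta_kH_k$ between the points $p_k\pm\theta_ke_1$. Thus $D_{t-1}(p_k\pm\theta_ke_1)\le C\theta\theta_k$.

Nature answers $Y^+$ if $\hat z_t\le0$ and $Y^-$ otherwise, so that $\ell_t(\hat z_t)\ge\ell_t(0)$. Insert the point $p_k\pm\theta_ke_1$ with the same sign into (4). This gives $\delta_t\le\ell_t(0)-c\theta_k+C\theta\theta_k$. For small $\theta$ we get $r_t\ge c/H_k$. □

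**Theorem 1.** *For $n\ge2$, every leader rule satisfies*

$$R_T^*\ge c\,\frac{\sqrt T}{G(\sqrt T)}-C.$$

*If $\varphi'(z)\to0$ as $z\to\infty$ or as $z\to-\infty$, then $R_T^*/\ln T\to\infty$.*

*Proof.* Replacing $\varphi(z),x,y$ by $-\varphi(-z),-x,-y$ exchanges the two half-lines, so it suffices to argue with $G^+$.

For the first claim take $\Delta:=\max(1,G^+(\sqrt T))\le CG^+(\sqrt T)$ and $K:=\lfloor c_0\sqrt T/(4\Delta)\rfloor$. If $K=0$, zero instances suffice. Otherwise Lemma 3 applies with $H_k\le2$.

For the second claim take $K=\Delta=\lfloor T^{1/8}\rfloor$. For every $\varepsilon>0$ and all large $T$, Lemma 3 applies with $H_k\le1+\varepsilon k$. Hence $\liminf R_T^*/\ln T\ge c/\varepsilon$. □

Since $w_T=0$ on these sequences, the same loss is incurred relative to the zero expert. No additional penalty on the norm of the expert can absorb it. Together with Lemma 2, Theorem 1 also gives the criterion for logarithmic relative loss stated in Sect. 1.

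## 4 An Upper Bound

We will cover the times $0,1,\dots,T$ by few intervals in which the best expert moves little, and then apply Lemma 2 in each. All intervals of times consist of integers. The trials of an interval are its nonzero elements.

For a near trial $u$ let

$$q_u:=\sup_{w\ne w_{u-1}}\frac{\min(1,|x_u\cdot(w-w_{u-1})|)}{\sqrt{D_{u-1}(w)}}.$$

This measures how cheaply the activation of $u$ can be changed. Its square is a truncated sensitivity in the spirit of [12]. For $\lambda>0$ define the *weight*

$$m_\lambda(u):=\begin{cases}\min(1/\lambda,\ q_u),&u\text{ near},\\ \delta_u/\lambda,&u\text{ far}.\end{cases}$$

An interval $[s,t]$ is *$\lambda$-short* if $\sum_{s<u\le t}m_\lambda(u)\le\lambda$. The weights are nonincreasing in $\lambda$, so shortness is preserved by increasing $\lambda$ and by passing to subintervals.

For a set $U$ of times, let $N_\lambda(U)$ be the least number of $\lambda$-short intervals that cover $U$, and let

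$$g_\lambda(U):=\lambda N_\lambda(U).$$

Greedy cutting gives $N_\lambda([s,t])\le1+\lambda^{-1}\sum_{s<u\le t}m_\lambda(u)$. For $\lambda'\le\lambda$ we also have $m_{\lambda'}\le(\lambda/\lambda')m_\lambda$. Therefore

$$g_{\lambda'}(U)\le\frac{2\lambda}{\lambda'}\,g_\lambda(U),\qquad g_\lambda(U)\le\lambda+\frac{T+F}\lambda.\tag9$$

Let $B_t(\lambda)$ be the longest $\lambda$-short interval that ends at $t$. Then $N_\lambda(U)$ equals the largest number of pairwise disjoint intervals $B_t(\lambda)$, $t\in U$. Indeed, no $\lambda$-short interval contains the right endpoints of two disjoint ones, and a greedy choice from the right gives a disjoint family that covers $U$.

**Lemma 4.** *Let $\rho_1:=\rho_0+1$. There is a constant $C_1$ such that every $\lambda$-short interval $[s,t]$ satisfies*

$$D_s(w_t)+\sum_{s<u\le t}\big(|w_t\cdot x_u|-\rho_1\big)^+\le C_1\lambda^2.$$

*Proof.* Let $M$ be the maximum of $\lambda$ and all $\sqrt{D_{s'}(w_{t'})}$ with $s\le s'\le t'\le t$. Writing $f_{t'}(w_{t'})-f_{s'}(w_{s'})$ in two ways gives

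$$D_{s'}(w_{t'})=\sum_{s'<u\le t'}\big(\delta_u-\ell_u(w_{t'}\cdot x_u)\big).\tag{10}$$

We claim that with $z:=w_{t'}\cdot x_u$,

$$\delta_u-\ell_u(z)\le CMm_\lambda(u)-c(|z|-\rho_1)^+.$$

We always have $\ell_u(z)\ge c(|z|-\rho_1)^+$. For far $u$ the claim follows from $\delta_u=\lambda m_\lambda(u)$. For near $u$, use (5) and distinguish $|z|\le\rho_1$ from $|z|>\rho_1$. This gives

$$\delta_u-\ell_u(z)\le C\min(1,|z-w_{u-1}\cdot x_u|)-c(|z|-\rho_1)^+.$$

The minimum is at most $\min(1,q_uM)\le Mm_\lambda(u)$, which proves the claim.

Now (10) yields $D_{s'}(w_{t'})+c\sum_{s'<u\le t'}(|w_{t'}\cdot x_u|-\rho_1)^+\le CM\lambda$. This first implies $M\le C\lambda$ and then the assertion. □

**Lemma 5.** *Let $[s,t]$ be $\lambda$-short, and let $Z_u:=\max_{u\le t'\le t}|w_{t'}\cdot x_u|$ for $s<u\le t$. If $\tau\ge\Lambda^2$, then $Z_u\ge\tau$ for at most $C\Lambda\lambda^2/\tau$ of these trials.*

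*Proof.* By summing over $\tau,2\tau,4\tau,\dots$, it suffices to bound the size of $S:=\{u:\tau\le Z_u<2\tau\}$. If $S\ne\emptyset$, Lemma 4 gives $\tau\le C\lambda^2$. For $u\in S$ let $d_u:=w_{t'}/\tau$, where $t'$ attains $Z_u$. Then $|x_u\cdot d_u|\ge1$, and $\|d_u\|^2\le CT$ by (6). By Lemma 4,

$$\sum_{v\in S,\,v<u}(x_v\cdot d_u)^2\le\frac2\tau\sum_{v\in S,\,v<u}|w_{t'}\cdot x_v|\le\frac2\tau\big(C_1\lambda^2+\rho_1|S|\big).$$

Lemma 1(b) gives $|S|\le C\Lambda(\lambda^2+|S|)/\tau$. The last term can be absorbed because $\tau\ge\Lambda^2$. □

Let $\rho_2:=\rho_1+32C_1$ and $h(z):=\min(z^2,|z|)$. A trial $u\le t$ is *alive* at time $t$ if $|w_t\cdot x_u|\le\rho_2$. From (3) we get

$$\|d\|^2+\sum_{u\le t:\ |w_t\cdot x_u|\le\rho_2+1}h(x_u\cdot d)\le C\,D_t(w_t+d).\tag{11}$$

A *scale* is a power of two in $[\Lambda,2\sqrt T)$. There are at most $\Lambda$ scales. Let $\Gamma$ be the power of two in $[\Lambda^{11},2\Lambda^{11})$, and let $\Omega:=\Gamma^{2n+1}$. Let $E_t(\lambda)$ be the set of times $t'\ge t$ for which $[t,t']$ is $\Gamma\lambda$-short. We need two more notions.

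- Time $t$ is *loaded* at scale $\lambda$ if at least $\lambda^2/16$ trials $u\in B_t(\lambda)$ are alive at $t$ and satisfy $|x_u\cdot(w_{t'}-w_t)|\ge1$ for some $t'\in E_t(\lambda)$.
- For scales $\lambda'\le\lambda$ put $\tau:=\lambda/(\Omega\lambda')$. Time $t$ *jumps* from $\lambda$ to $\lambda'$ if $\tau<\Lambda^2$, or if at least $\lambda'^2/(32n)$ trials $u\in B_t(\lambda')$ satisfy $|w_{t'}\cdot x_u|\ge\tau$ for some $t'\in E_t(\lambda)$.

In both definitions $t'$ may depend on $u$. We now show that $g_\lambda$ grows little across any range of unloaded scales and across any jump. We then show that $n$ jumps suffice to pass all loaded scales.

**Lemma 6.** *Let $\lambda'\le\lambda''$ be scales. If no $t\in U$ is loaded at any scale in $[\lambda',\lambda'']$, then*

$$g_{\lambda'}(U)\le\Gamma g_{\lambda''}(U)+6F/\lambda'.$$

*Proof.* We assume $U\neq\emptyset$ and omit it from the notation. Let $\lambda\in[\lambda',\lambda'']$ be a scale. Call a near trial $u$ *loose* at $\lambda$ if $q_u>1/(\Lambda^2\lambda)$, and *firm* otherwise. Call $B_t(\lambda)$ *crowded* if it contains at least $\lambda^2/4$ loose trials.

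*Crowded intervals are rare.* Let $t_1<\dots<t_k$ be elements of $U$ in one $\Gamma\lambda$-short interval, and let the $B_{t_i}(\lambda)$ be disjoint and crowded. We show that $k\le C\Lambda^9$.

By Lemma 4, at most $1+\lambda^2/32\le\lambda^2/16$ trials of $B_{t_i}(\lambda)$ are not alive at $t_i$. Since $t_i$ is not loaded, $B_{t_i}(\lambda)$ contains a set $S_i$ of at least $\lambda^2/8$ loose trials whose activations have absolute value at most $\rho_2+1$ throughout $[t_i,t_k]$.

Let $u\in S_i$. Since $u$ is loose, there is a $d$ with $\theta:=\min(1,|x_u\cdot d|)>0$ and $D_{u-1}(w_{u-1}+d)\le\theta^2\Lambda^4\lambda^2$. Put $d_u:=d/\theta$, so that $|x_u\cdot d_u|\ge1$. We have $h(z/\theta)\le h(z)/\theta^2$, and $u-1\in[t_j,t_k]$ for $j<i$. Hence (11) gives

$$\|d_u\|^2+\sum_{j<i}\sum_{v\in S_j}h(x_v\cdot d_u)\le C\Lambda^4\lambda^2.$$

Draw $u_i\in S_i$ independently and uniformly. For each $i$, the sum $\sum_{j<i}h(x_{u_j}\cdot d_{u_i})$ has expectation at most $C\Lambda^4$. By Markov's inequality there is an outcome in which at least $k/2$ of these sums are at most $2C\Lambda^4$. For these indices,

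$$\|d_{u_i}\|^2/T+\sum_{j<i}(x_{u_j}\cdot d_{u_i})^2\le C\Lambda^8.$$

Lemma 1(b), applied to this subsequence, gives $k\le C\Lambda^9$.

*A recursion over the scales.* Let $V_\lambda:=\bigcup_{t\in U}B_t(\lambda)$, and let $\mathcal B_\lambda$ be a minimal subfamily of these intervals with the same union. Taking alternate members from left to right splits $\mathcal B_\lambda$ into two families of disjoint intervals. Hence $N_\lambda\le|\mathcal B_\lambda|\le2N_\lambda$, and the number $k_\lambda$ of crowded members satisfies

$$\lambda k_\lambda\le C\Lambda^9\lambda N_{\Gamma\lambda}\le Cg_{\Gamma\lambda}/\Lambda^2.\tag{12}$$

Let $P_\lambda$ be the sum of $q_u$ over the trials in $V_\lambda$ that are firm at $\lambda$. At most one member of $\mathcal B_\lambda$ contains time 0. In every other member the trials, including the left endpoint, have total weight greater than $\lambda$, since the interval cannot be extended. If the member is not crowded, its loose trials contribute less than $\lambda/4$ to this weight. So $\frac34\lambda(N_\lambda-k_\lambda-1)\le2(P_\lambda+F/\lambda)$, and

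$$g_\lambda\le3P_\lambda+3F/\lambda+\lambda+\lambda k_\lambda.\tag{13}$$

The near trials of any member have total weight at most $2\lambda$. In particular $P_{\lambda''}\le4g_{\lambda''}$. Moreover, $V_{\lambda/2}\subseteq V_\lambda$. A trial that is loose at $\lambda$ and firm at $\lambda/2$ has $q_u=m_\lambda(u)\le2/(\Lambda^2\lambda)$. Counting such trials separately in the crowded members and in the others, we obtain

$$P_{\lambda/2}\le P_\lambda+g_\lambda/\Lambda^2+2\lambda k_\lambda.\tag{14}$$

Let $\bar g$ be the maximum of $g_\lambda$ over the scales in $[\lambda',\lambda'']$. If $\Gamma\lambda\le\lambda''$, then $g_{\Gamma\lambda}\le\bar g$. Otherwise $g_{\Gamma\lambda}\le\Gamma\lambda N_{\lambda''}\le\Gamma g_{\lambda''}$. Sum (14) over at most $\Lambda$ scales, and use (12), (13) and $\lambda\le g_{\lambda''}$. This gives

$$\bar g\le13g_{\lambda''}+\frac{3F}{\lambda'}+\frac C\Lambda\big(\bar g+\Gamma g_{\lambda''}\big).$$

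For large $T$ the assertion follows. □

**Lemma 7.** *If every $t\in U$ jumps from $\lambda$ to $\lambda'$, then $g_{\lambda'}(U)\le\Gamma^3\Omega\,g_\lambda(U)$.*

*Proof.* If $\tau=\lambda/(\Omega\lambda')<\Lambda^2$, this follows from (9). Otherwise let $J=[s,t]$ be a $\lambda$-short interval. The interval $J^+:=B_s(\lambda)\cup J\cup E_t(\lambda)$ is $3\Gamma\lambda$-short, and it contains $B_{t'}(\lambda')$ and $E_{t'}(\lambda)$ for every $t'\in J$.

There are $N_{\lambda'}(U\cap J)$ disjoint intervals $B_{t'}(\lambda')$ with $t'\in U\cap J$. Each contains at least $\lambda'^2/(32n)-1\ge c\lambda'^2$ of the trials counted by Lemma 5 for $J^+$ and $\tau$. Thus

$$c\lambda'^2N_{\lambda'}(U\cap J)\le C\Lambda\Gamma^2\lambda^2/\tau=C\Lambda\Gamma^2\Omega\lambda\lambda'.$$

Now sum over a smallest cover of $U$ by $\lambda$-short intervals. □

**Lemma 8.** *If $t$ is loaded at scales $\lambda_1>\dots>\lambda_{n+1}$, then $t$ jumps from $\lambda_i$ to $\lambda_j$ for some $i<j$.*

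*Proof.* Suppose not. Then $\tau_{ij}:=\lambda_i/(\Omega\lambda_j)\ge\Lambda^2$ for all $i<j$. Consider the trials which show that $t$ is loaded at $\lambda_j$. For each $i<j$, discard those with $|w_{t'}\cdot x_u|\ge\tau_{ij}$ for some $t'\in E_t(\lambda_i)$. A set $S_j$ of at least $\lambda_j^2/32$ trials remains, and all of them are alive at $t$.

For $i=n+1,n,\dots,1$, in this order, we choose a trial $u_i\in S_i$ and a vector $b_i$. The trial $u_i$ minimizes $\sum_{j>i}h(x_u\cdot b_j)/\lambda_j^2$ over $u\in S_i$. The vector is $b_i:=w_{t'}-w_t$, where $t'\in E_t(\lambda_i)$ is such that $|x_{u_i}\cdot b_i|\ge1$.

By Lemma 4 and (11), $\sum_{u\in S_i}h(x_u\cdot b_j)\le C\Gamma^2\lambda_j^2$. For $i<j$, the choice of $u_i$ therefore gives $h(x_{u_i}\cdot b_j)\le C\Gamma^2\lambda_j^2/\lambda_i^2<1$, and so

$$|x_{u_i}\cdot b_j|\le\Gamma^2\lambda_j/\lambda_i.$$

For $i<j$, the definition of $S_j$ gives

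$$|x_{u_j}\cdot b_i|\le\tau_{ij}+\rho_2\le2\lambda_i/(\Omega\lambda_j).$$

The $(n+1)\times(n+1)$ matrix with entries $(\lambda_ix_{u_i})\cdot(b_j/\lambda_j)$ has rank at most $n$. In absolute value, its entries are at least 1 on the diagonal, at most $\Gamma^2$ above it, and at most $2/\Omega$ below it. Divide each row by its diagonal entry. Every permutation other than the identity uses an entry below the diagonal, so its term in the determinant has absolute value at most $2\Gamma^{2n}/\Omega=2/\Gamma$. The determinant is thus at least $1-2(n+1)!/\Gamma>0$, a contradiction. □

**Lemma 9.** *There is a $\nu=O(n^2)$, depending only on $n$, such that for every scale $\lambda$*

$$N_\lambda([0,T])\le\Lambda^\nu\Big(\frac{\sqrt T}\lambda+\frac F{\lambda^2}\Big).$$

*Proof.* Consider only scales that are at least $\lambda$, and fix a time $t$. Let $\lambda_1$ be the largest scale at which $t$ is loaded. Given $\lambda_i$, let $\lambda_i'$ be the smallest scale to which $t$ jumps from $\lambda_i$. It exists because $t$ jumps from each scale to itself. Let $\lambda_{i+1}$ be the largest scale below $\lambda_i'$ at which $t$ is loaded. Stop as soon as the required loaded scale does not exist.

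For $i<j$ we have $\lambda_j<\lambda_i'$, so $t$ does not jump from $\lambda_i$ to $\lambda_j$. By Lemma 8, the list of pairs $(\lambda_i,\lambda_i')$ has at most $n$ entries. Hence there are at most $(\Lambda+1)^{2n}$ different lists.

Let $U$ be the set of times with a given list. At the largest scale, (9) bounds $g(U)$ by $3\sqrt T+F/\lambda$. From there we reach $\lambda$ by at most $n+1$ applications of Lemma 6, at most $n$ applications of Lemma 7, and at most $2n$ single halvings, for which we use (9). Each step multiplies $g(U)+F/\lambda$ by at most $\Gamma^3\Omega$. Summing over the lists gives

$$g_\lambda([0,T])\le(\Lambda+1)^{2n}(\Gamma^3\Omega)^{4n+1}\big(3\sqrt T+2F/\lambda\big).\qquad\square$$

It remains to bound the loss inside one interval.

**Lemma 10.** *There is a constant $C_2\ge1$ such that for every scale $\lambda$ and every $\tau\ge\Lambda^2$, the sum of $r_u^+$ over the near trials of a $\lambda$-short interval $[s,t]$ is at most*

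$$C\min\Big(\frac\Lambda{\psi(C_2\lambda)},\ \ \frac{\Lambda\lambda^2}\tau+\Lambda^2\tau^n\Big).$$

*Proof.* Trial $s$ contributes at most $C$, and we leave it out. For near trials $v<u$, Lemma 4 gives $|w_{u-1}\cdot x_v|\le\rho_0+\|w_{u-1}-w_{v-1}\|\le C\lambda$. So Lemma 2 proves the first bound.

By Lemma 5, the trials with $Z_u\ge\tau$ contribute at most $C\Lambda\lambda^2/\tau$. Let $S$ be the set of the other near trials. For $u\in S$ define the norm

$$\|w\|_u:=\max\Big(\|w\|/\sqrt T,\ \max_{v\in S,\,v\le u}|w\cdot x_v|\Big).$$

These norms increase with $u$, and $\|w_{u'-1}\|_u\le\tau$ for all $u'\ge u$ in $S$. Split $S$ into phases: a phase that starts at $u_0$ lasts as long as $\|\cdot\|_u\le2\|\cdot\|_{u_0}$.

Let $K$ be the unit ball of $\|\cdot\|_{u_0}$, and let the next phase start at $u_1$. If $w$ maximizes $\|\cdot\|_{u_1}$ on $K$, then $\|w\|_{u_1}>2$. So $\frac34w+\frac14K$ lies in $K$ and misses the unit ball of $\|\cdot\|_{u_1}$. Each change of phase thus multiplies the volume of the unit ball by at most $1-4^{-n}$. All unit balls lie between the Euclidean balls of radii 1 and $\sqrt T$, so there are at most $C\Lambda$ phases.

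In a phase, cover $\tau K$ by at most $(1+8\tau)^n$ translates of $\frac14K$. Group the trials $u$ according to a translate that contains $w_{u-1}$. For $v<u$ in one group,

$$|x_v\cdot(w_{u-1}-w_{v-1})|\le2\|w_{u-1}-w_{v-1}\|_{u_0}\le1.$$

By Lemma 2 with $\rho=\rho_0+1$, each group contributes at most $C\Lambda$. □

**Theorem 2.** *There is a $\beta=O(n^3)$, depending only on $n$, such that every leader rule satisfies, for all large $T$,*

$$R_T^*\le(\ln T)^\beta\,\frac{\sqrt T}{\Psi(\sqrt T)}.$$

*Proof.* Let $\tau:=\Lambda^{\nu+2}$, and let $\lambda_0$ be the smallest scale with $\lambda_0^2\ge\Lambda\tau^{n+1}$. Lemma 9 and the second bound of Lemma 10 give

$$\sum_{u\text{ near}}r_u^+\le\Lambda^\nu\Big(\frac{\sqrt T}{\lambda_0}+\frac F{\lambda_0^2}\Big)\frac{C\Lambda\lambda_0^2}\tau=\frac C\Lambda\big(\lambda_0\sqrt T+F\big).$$

By (8) it follows that

$$R_T\le\lambda_0\sqrt T=\Lambda^{O(n^3)}\sqrt T.\tag{15}$$

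Let $M:=\rho\psi(\rho)$, where $\rho\in[1,\sqrt T]$ maximizes this product. Then $\Psi(\sqrt T)\le\varphi'(0)+M\ln\sqrt T\le C\Lambda M$. If $M\le\Lambda^{\nu+2}$, the assertion follows from (15).

Otherwise $\rho\ge\Lambda^{\nu+2}/\varphi'(0)$, and there is a scale $\lambda$ with $\rho/2<C_2\lambda\le\rho$. Lemma 9 and the first bound of Lemma 10 give

$$\sum_{u\text{ near}}r_u^+\le C\Lambda^{\nu+1}\Big(\frac{\sqrt T}M+\frac F{\rho M}\Big).$$

The term with $F$ is at most $F/2$. So (8) yields $R_T\le C\Lambda^{\nu+2}\sqrt T/\Psi(\sqrt T)$. □

## 5 Logistic Regression with Binary Outcomes

Now let $\varphi(z)=1/(1+e^{-z})$, $y_t\in\{0,1\}$ and $\ell_t(z)=\ln(1+e^z)-y_tz$. The outcomes lie just outside the range of $\varphi$, and the predictions are not clipped. Write $\delta_t(y)$ for the value of (4) when $y_t=y$.

The last-step min-max prediction gives $y$ a probability proportional to $e^{-\delta_t(y)}$. This is sequential normalized maximum likelihood [15] with a quadratic penalty. By (5), for either outcome,

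$$r_t=\ln\big(e^{-\delta_t(0)}+e^{-\delta_t(1)}\big)\ge0.\tag{16}$$

So Nature no longer pays for far trials. For $n\ge6$ this makes the relative loss polynomially larger than $\sqrt T$.

**Theorem 3.** *For $n\ge3$ there is a sequence of $T$ trials with $w_T=0$ on which this rule has*

$$R_T\ge c\Big(\frac T{\ln^2T}\Big)^{1-\frac3{n+1}}.$$

*Proof.* Let $M:=\lfloor c_1(T/\Lambda^2)^{1/(n+1)}\rfloor$ with a small constant $c_1$, and let $\Delta:=6nM\Lambda$ and $\rho:=nM\Delta$. List the $K=M^{n-2}$ points of the grid $\Delta\cdot\{0,\dots,M-1\}^{n-2}$ as $v_1,\dots,v_K$, with consecutive points at distance $\Delta$. Put

$$p_k:=\Big(v_k,\ \frac{\|v_k\|^2}\rho,\ \rho\Big),\qquad\xi_k:=\frac13\Big(-\frac{2v_k}\rho,\ 1,\ \frac{\|v_k\|^2}{\rho^2}\Big).$$

Then $\|\xi_k\|\le1$ and $\|p_{k+1}-p_k\|\le3\Delta$. The product $\xi_j\cdot p_k=\|v_j-v_k\|^2/(3\rho)$ is zero for $j=k$ and at least $2\Lambda$ otherwise. For $k=1,\dots,K$, Nature moves the best expert to $p_k$ and presents the probe $\xi_k$ with an arbitrary outcome.

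The moves use two kinds of trials.

- The first kind has instance $\frac12(e,1)$, where $e\in\mathbb R^{n-1}$ and $\|e\|\le\frac14$, and outcome 0. Its activation is at least $\rho/4\ge2\Lambda$ at every $p_k$. By continuity, the first $n-1$ coordinates of its gradient at a given $p_k$ can be made equal to any vector of norm at most $1/16$.
- The second kind has instance $se_n$, where $|s|\le1/\rho$, and outcome 1. Its gradient is the same at all $p_k$, and it can be any multiple of $e_n$ of norm at most $1/(4\rho)$.

Using the first kind and then the second, Nature cancels a gradient $g$ at $p_k$ in at most $C\rho(1+\|g\|)$ trials.

At $p_1$ we have $\|g\|\le C\rho$. From $p_k$ to $p_{k+1}$, the gradient of each trial of the first kind and of each probe $j<k$ changes by at most $e^{-2\Lambda}=T^{-2}$. Probe $k$ contributes at most 1, and the penalty contributes at most $3a\Delta$. So $\|g\|\le C\Delta$ as long as at most $T$ trials have been used. The running number of trials therefore never exceeds

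$$C(\rho^2+K\rho\Delta)\le CM^{n+1}\Lambda^2\le T/2.$$

Let the $k$-th probe be trial $t$, and consider the points $p_k\pm\theta e_{n-1}$ with $0\le\theta\le1$. Trials of the second kind do not depend on this coordinate. All other earlier trials have activation at least $2\Lambda-1$ there. Hence $D_{t-1}(p_k\pm\theta e_{n-1})\le C\theta^2$, while the probe has activation $\pm\theta/3$. For a small constant $\theta$, (4) gives $\delta_t(y)\le\ln2-c$ for both $y$. By (16), $r_t\ge c$, and no trial contributes a negative amount.

Finally Nature repeats all trials with the opposite outcomes and fills up with zero instances. Then $f_T$ is even, so $w_T=0$, and $R_T\ge cK=cM^{n-2}$. □

A Bayesian mixture has relative loss $O(\ln T)$ on the same sequences [9].

## 6 Conclusion

Predictions that are optimal for a last trial need not be nearly optimal for a long sequence. How much they lose is governed by the growth of the transfer function far from the outcomes, although the predictions themselves never enter that region. The logarithmic bound of linear regression survives if the slope of $\varphi$ is bounded away from zero. For sigmoids the correct order is $\sqrt T$, up to logarithms, and no other method of guessing the next outcome changes this (Theorems 1 and 2). For binary outcomes without clipping, the relative loss can exceed $T^{1-\varepsilon}$ in a dimension that depends only on $\varepsilon$ (Theorem 3).

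Several questions remain open. Theorem 2 is a statement about fixed dimension, and we have not tried to optimize the exponent $\beta$. The two sides of (2) can differ when $\varphi'$ oscillates, and the lower bound does not cover $n=1$. For binary outcomes we do not know the exact exponent in a given dimension.
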